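# Coin-Flip Snapshots Can Attract Variance-Reduced Shuffling Gradient Descent to Maximizers: A Sharp Curvature Threshold and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The probabilistic variance-reduced shuffling gradient algorithm (PVR-RG) refreshes its snapshot with probability $p$ in each epoch. Its analysis bounds gradient norms but does not say which stationary points can be limits. This paper shows that the answer changes discontinuously at $p=1$. For $p=1$ and small step sizes, no strict saddle is attracting. For every $p\in(0,1)$ and every step size $\eta\le 1/L$, however small, there is an analytic $L$-smooth finite sum on which the algorithm converges to the unique global maximizer with probability arbitrarily close to one. The attraction survives small perturbations of the problem. Under random reshuffling in dimension $d\ge2$, the strongest negative curvature that an attracting point can have is $\Theta(\min\{L,d\eta L^2\})$, uniformly in $p\in(0,1)$ and in all sufficiently large sample sizes. Capping the snapshot age at $(4\eta L)^{-2}$ epochs removes all attracting strict saddles in every dimension, and the order of this cap is optimal.

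**Key Words:** Random reshuffling, Variance reduction, Bernoulli distribution, Saddle avoidance, Nonconvex optimization

## 1 Introduction

Variance-reduced methods correct each sampled gradient with a full gradient computed at a snapshot. SVRG refreshes the snapshot periodically [2, 3], and its loopless variant does so when a coin comes up heads [4]. Shuffling versions that refresh in every epoch were analyzed in [5, 6]. Jiang, Zeng and So [1] combined shuffling with one coin flip per epoch and gave an $\mathcal O(1/K)$ stationarity bound for the resulting algorithm, PVR-RG. The coin saves full gradients and appears to change little else. This paper asks whether it changes the set of points to which the algorithm can converge.

Randomly initialized gradient descent avoids strict saddles [7], and the work [8] extends this theory to non-autonomous iterations. Stochastic avoidance results usually require noise that excites the unstable directions. The work [9] observes that variance reduction violates this requirement and develops a pathwise framework without it. Second-order guarantees for SVRG have been obtained by adding perturbations [10].

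The closest negative results concern plain SGD. The works [11, 12] show that SGD can converge to a maximizer at which all component gradients vanish, because a product of random matrices can have a negative Lyapunov exponent while its mean grows. Their basic examples are one-dimensional, and variance reduction eliminates such examples (Remark 3.1). To our knowledge, no attracting maximizer was known for an SVRG-type method at step sizes covered by its convergence theory. The contributions are as follows.

- For every $p\in(0,1)$ and arbitrarily small step sizes, PVR-RG can be attracted to a maximizer, and this holds on an open set of problems (Theorem 3.1). The same construction applies to classical SVRG with its usual nonconvex step size (Corollary 3.1).
- The worst-case negative curvature of an attracting point is determined up to absolute constants (Theorem 3.2 and Corollary 3.2). It is of order $L$ once $d\ge1/(\eta L)$. Hence no step size gives a dimension-free second-order guarantee that improves on the trivial one by more than a constant factor.
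- A cap on the snapshot age restores exact saddle avoidance (Theorem 3.3). The largest safe cap is of order $(\eta L)^{-2}$.

Section 2 states the algorithm and the stability notions, and Section 3 contains the analysis. Section 4 discusses an example, and Section 5 concludes.

### 1.1 Notation

We write $[n]=\{0,\dots,n-1\}$, and $\|\cdot\|$ is the Euclidean or the operator norm. A stationary point $x^*$ is a *strict saddle* if $\lambda_{\min}(\nabla^2f(x^*))<0$; this includes nondegenerate maximizers. We identify $\mathbb R^2$ with $\mathbb C$, so that the imaginary unit $\mathrm i$ is the matrix $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Constants hidden in $O(\cdot)$ are absolute.

## 2 Problem Description and Algorithm Design

Consider the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i\in[n]}f_i(x).$$

Algorithm 1 is PVR-RG with an optional cap $M$. The choice $M=\infty$ is the algorithm of [1], started with a fresh snapshot.

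**Algorithm 1** PVR-RG with snapshot age at most $M$

> **Initialization:** $x_1\in\mathbb R^d$, $\eta>0$, $p\in(0,1]$, $M\in\{1,2,\dots,\infty\}$.
> **for** $k=1,2,\dots$ **do**
> 1. Choose a permutation $\pi_k$ of $[n]$ and put $x_k^0=x_k$.
> 2. If $k=1$ or the snapshot has served $M$ epochs, put $\tau_k=x_k$. Otherwise put $\tau_k=x_k$ with probability $p$, and $\tau_k=\tau_{k-1}$ with probability $1-p$.
> 3. For $i=0,\dots,n-1$, put $x_k^{i+1}=x_k^i-\frac\eta n\big(\nabla f_{\pi_k^i}(x_k^i)-\nabla f_{\pi_k^i}(\tau_k)+\nabla f(\tau_k)\big)$.
> 4. Put $x_{k+1}=x_k^n$.
>
> **end for**

As noted in [1, Lemma 3.2], the snapshot terms cancel over an epoch:

$$x_{k+1}=x_k-\frac\eta n\sum_{i\in[n]}\nabla f_{\pi_k^i}(x_k^i).\tag{1}$$

A *cycle* is the run of epochs from one refresh to the next, and its *word* $w$ is the list of its permutations. The *cycle map* $\Phi_w$ sends a snapshot to the next snapshot. A *schedule* is an infinite sequence of finite words, each of length at most $M$.

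The random schedule is always assumed independent of $x_1$. *Random reshuffling* means that the permutations are independent, uniform, and independent of the coins. In that case, and also for a fixed order, the words are i.i.d. with mean length at most $1/p$.

**Definition 2.1.** Let $x^*$ be a stationary point.

- It is *attracting* if, for every ball $V$ around $x^*$ and every $\epsilon>0$, there is a neighborhood $U$ of $x^*$ with the following property. From each $x_1\in U$, with probability at least $1-\epsilon$, the iterates $x_k^i$ stay in $V$ and converge to $x^*$.
- It is *unstable* if there is a closed ball $V$ around $x^*$ with the following property. For every schedule, the closed set of $x_1$ whose iterates all stay in $V$ has Lebesgue measure zero.

By Fubini's theorem, an unstable point is not attracting.

**Remark 2.1.** A run started at a stationary point $x^*$ never moves. By the chain rule, $D\Phi_w(x^*)$ is therefore the cycle map of the quadratic components $\frac12x^\top A_ix$ with $A_i=\nabla^2f_i(x^*)$. The gradients $\nabla f_i(x^*)$ play no role.

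## 3 Theoretical analysis

Throughout this section, $h=\eta L$.

**Assumption 3.1.** *Each $f_i$ is twice continuously differentiable, bounded from below, and has an $L$-Lipschitz gradient.*

The first lemma compares two runs with the same schedule. Let $u_k^i$, $u_k$ and $v_k$ be the differences of their inner iterates, epoch iterates and snapshots, and let $r_k=\max\{\|u_k\|,\|v_k\|\}$.

**Lemma 3.1.** *Under Assumption 3.1, $\|u_k^i-u_k\|\le(e^{3h}-1)r_k$ for $0\le i\le n$. In particular, $\|u_k^i\|$ and $r_{k+1}$ are at most $e^{3h}r_k$.*

*Proof.* Smoothness gives

$$\|u_k^{i+1}-u_k^i\|\le\frac hn\big(\|u_k^i\|+2\|v_k\|\big)\le\frac{3h}n\big(r_k+\|u_k^i-u_k\|\big).$$

Hence $r_k+\|u_k^i-u_k\|\le(1+3h/n)^ir_k$. Finally, $v_{k+1}$ equals $v_k$ or $u_{k+1}$. □

The next lemma is the main construction. It produces a concave quadratic on which a finite sequence of cycles sends every point exactly to the maximizer. The order of the samples creates small rotations in neighboring coordinate planes. These rotations carry each coordinate to the first plane, where a stale snapshot cancels it. Mixing directions by rotations is a classical idea in the stabilization of linear systems [13]. Here every direction is expanding, so the cancellation by the snapshot is essential.

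**Lemma 3.2.** *There are absolute constants $n_0\in\mathbb N$ and $C_0,\beta>0$ such that the following holds. For all integers $n,m\ge n_0$, $d\ge2$ and all $\eta>0$, there are symmetric $d\times d$ matrices $A_i$, $i\in[n]$, with mean $A$, and permutations $\sigma_o,\sigma_e$, such that*

$$\|A_i\|\le\frac{C_0}{\eta\sqrt m},\qquad A\prec0,\qquad\lambda_{\min}(A)\le-\frac{\beta\min\{d,\sqrt m\}}{\eta m}.\tag{2}$$

*Moreover, let $\Phi_o$ and $\Phi_e$ be the cycle maps of the components $\frac12x^\top A_ix$ for $m$ epochs in the orders $\sigma_o$ and $\sigma_e$, respectively. Then $(\Phi_e^2\Phi_o^2)^d=0$. If $d=2$, then $\Phi_o^2=0$.*

*Proof.* **Step 1: the components.** The constants $\beta\in(0,1]$ and $n_0\ge13$ are fixed in Step 4. The construction has $d$ parameters, which range over the box

$$\alpha\in[2,3],\qquad\theta_1\in\big[\tfrac{11\pi}2-1,\tfrac{11\pi}2+1\big],\qquad\theta_j\in\big[0,\tfrac\pi2\big]\quad(2\le j\le d-1).$$

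For $1\le j\le d$, put $\alpha_j=\alpha+\beta\min\{j-1,\sqrt m\}$. Let $D=\operatorname{diag}(\alpha_j)$ and $Z=m^{-1/2}\operatorname{diag}((-1)^j)$.

Call the coordinate pair $\{j,j+1\}$ *edge $j$*. With $e_j$ the standard basis vectors, define

$$X_o=\sum_{j<d,\ j\text{ odd}}\frac{(-1)^{j+1}\theta_j}{2\sqrt m}\big(e_je_{j+1}^\top+e_{j+1}e_j^\top\big),$$

and define $X_e$ by the same sum over even $j$. Edges of equal parity are disjoint, so $X_o^2$ and $X_e^2$ are diagonal.

Let $\ell=\lfloor n/13\rfloor$. Form a list $(B_i)_{i\in[n]}$ consisting of

- $2\ell$ copies of each of the six matrices $\pm X_o/(2\ell)$, $\pm X_e/(2\ell)$, $\pm Z/(2\ell)$;
- $n-12\ell$ copies of $D/(m(n-12\ell))$.

Define $A_i$ by $I-\frac\eta nA_i=e^{B_i}$. Since $\|B_i\|=O(1/(n\sqrt m))$, the first bound in (2) holds.

Put $G=-\eta A=\sum_i(e^{B_i}-I)$. Opposite matrices in the list contribute terms $2(\cosh B_i-I)$, which are diagonal and nonnegative. Thus $G$ is diagonal, and

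$$\frac{\alpha_j}m\le G_{jj}\le\frac{\alpha_j}m\big(1+O(m^{-1/2}+n^{-1})\big).\tag{3}$$

Since $\alpha_d\ge\beta\min\{d,\sqrt m\}$, the rest of (2) follows.

**Step 2: the two orders.** In the variable $y=x-\tau$, an inner step is $y\mapsto e^{B_i}y+G\tau/n$. Four consecutive steps with matrices $B,-B,-B,B$ therefore give exactly

$$y\mapsto y+(2I+2\cosh B)G\tau/n.\tag{4}$$

The order $\sigma_o$ begins with $\ell$ such quadruples for $B=X_e/(2\ell)$. It continues with all copies of $X_o/(2\ell)$, then of $Z/(2\ell)$, then of $-X_o/(2\ell)$, then of $-Z/(2\ell)$. It ends with the multiples of $D$. The order $\sigma_e$ exchanges the roles of $X_o$ and $X_e$.

An epoch in the order $\sigma_o$ has the form $y\mapsto Py+QG\tau$, where

$$P=e^{D/m}e^{-Z}e^{-X_o}e^Ze^{X_o}.$$

The matrix $Q$ is an average of partial products of the $e^{B_i}$, so $Q=I+O(m^{-1/2})$. A cycle starts at $y=0$, and hence

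$$\Phi_o=I+\sum_{k=0}^{m-1}P^kQG.\tag{5}$$

The matrices in (4) are diagonal, and all later steps are block diagonal over the odd edges. Thus $P$, $Q$ and $\Phi_o$ are *exactly* block diagonal over the odd edges, with a $1\times1$ block for any unpaired coordinate. The same statements hold for $\sigma_e$ and the even edges.

**Step 3: one block.** Let $W_j$ be $e^{-\alpha_j}$ times the block on edge $j$ of $\Phi_o$ (for odd $j$) or of $\Phi_e$ (for even $j$). Put $\delta=\beta+m^{-1/2}+n^{-1}$.

On this edge, the relevant matrix $X\in\{X_o,X_e\}$ satisfies $ZX-XZ=\mathrm i\theta_j/m$. Also,

$$e^{-Z}e^{-X}e^Ze^X=I+ZX-XZ+O(m^{-3/2}),\qquad0\le\alpha_{j+1}-\alpha_j\le\beta.$$

Hence $P=e^{\alpha_j/m}\big(e^{\mathrm i\theta_j/m}+O(\delta/m)\big)$ on the block. Rotations have norm one, so for $k\le m$ we obtain, using (3) for the second formula,

$$P^k=e^{\alpha_jk/m}\big(e^{\mathrm i\theta_jk/m}+O(\delta)\big),\qquad QG=\frac{\alpha_j}m\big(I+O(\delta)\big).$$

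We have $\frac{\alpha_j}m\sum_{k<m}e^{\alpha_jk/m}\le e^{\alpha_j}$ and $(\alpha_j+\theta_j)/m=O(m^{-1/2})$. The block of (5) therefore equals

$$1+\alpha_j\int_0^1e^{(\alpha_j+\mathrm i\theta_j)s}\,ds+O(\delta e^{\alpha_j}).$$

Uniformly in $j$, $d$ and the parameters, this gives

$$W_j=\nu(\alpha_j,\theta_j)+O(\delta),\qquad\nu(a,\theta)=\frac{\mathrm i\theta e^{-a}+ae^{\mathrm i\theta}}{a+\mathrm i\theta},\qquad|\nu|\le2.\tag{6}$$

**Step 4: exact cancellation.** We use the Poincaré–Miranda theorem [14]. It states that $d$ continuous functions on a box in $\mathbb R^d$ have a common zero if each is positive on one face and negative on the opposite face, with a different coordinate for each function.

Write the real-linear map $W_1$ as $z\mapsto\mu z+\mu'\bar z$, and put $t=\theta_1-11\pi/2$. By (6),

$$\Omega:=-\mathrm i(\alpha+\mathrm i\theta_1)(\mu-\mathrm i|\mu'|)=\theta_1e^{-\alpha}-\alpha e^{\mathrm it}+O(\delta).$$

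Up to errors $O(\delta)$, the following bounds hold on the faces of the box.

- At $\alpha=2$, $\operatorname{Re}\Omega\ge(\frac{11\pi}2-1)e^{-2}-2>0.2$. At $\alpha=3$, $\operatorname{Re}\Omega\le(\frac{11\pi}2+1)e^{-3}-3\cos1<-0.7$.
- At $t=-1$, $\operatorname{Im}\Omega\ge2\sin1$. At $t=1$, $\operatorname{Im}\Omega\le-2\sin1$.
- For $j\ge2$, the entry $(W_j^2)_{22}$ equals $\operatorname{Re}\big(\nu(\alpha_j,\theta_j)^2\big)$. This is $1$ at $\theta_j=0$. At $\theta_j=\pi/2$, with $s=\theta_j^2/\alpha_j^2\le\pi^2/16$, it is
$$-\frac{(\alpha_j+\theta_je^{-\alpha_j})^2(\alpha_j^2-\theta_j^2)}{(\alpha_j^2+\theta_j^2)^2}\le-\frac{1-s}{(1+s)^2}<-0.14.$$

Fix $\beta$ small and $n_0$ large so that all these errors are below $0.1$. The theorem then yields parameters for which $\Omega=0$ and $(W_j^2)_{22}=0$ for all $j\ge2$. Since $\mu=\mathrm i|\mu'|$, the trace $2\operatorname{Re}\mu$ and the determinant $|\mu|^2-|\mu'|^2$ of $W_1$ both vanish. Hence $W_1^2=0$.

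**Step 5: the product vanishes.** Number the factors $\Phi_o^2,\Phi_e^2,\Phi_o^2,\dots$ by $t=1,\dots,2d$ in the order of application. Expand an entry of their product as a sum over paths of coordinate indices. Suppose that some path has nonzero weight. When it is at index $j$ just before factor $t$, call it *rising* if $j\equiv t\pmod2$ and *falling* otherwise.

A rising path either moves to $j+1$ and keeps rising, or stays at $j$ and starts falling. It is therefore falling after at most $d$ factors.

A falling path at $j\ge3$ must move to $j-1$ and keep falling, because $(W_{j-1}^2)_{22}=0$. A falling path at $j=2$ meets the zero block $W_1^2$. A falling path at $j=1$ stays there for one factor and then meets that block. So the weight becomes zero within $d$ further factors, which is a contradiction. □

A sufficiently strong contraction of positive probability outweighs all the expansion between its occurrences. The next lemma is a nonlinear form of the Lyapunov exponent argument used for SGD in [11, 12].

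**Lemma 3.3.** *Suppose that Assumption 3.1 holds, that the words are i.i.d., and that $x^*$ is stationary. Let the sequence $(w_1,\dots,w_N)$ have probability $q>0$, and let $\bar T<\infty$ be the expected number of epochs in $N$ cycles. If $\Psi=\Phi_{w_N}\circ\dots\circ\Phi_{w_1}$ satisfies*

$$\|D\Psi(x^*)\|<e^{-\Lambda},\qquad\Lambda=(3h\bar T+1)/q,\tag{7}$$

*then $x^*$ is attracting.*

*Proof.* Given $V$ and $\epsilon$, choose a ball of radius $\rho$ around $x^*$, contained in $V$, on which $\|\Psi(x)-x^*\|\le e^{-\Lambda}\|x-x^*\|$.

Split the cycles into consecutive groups of $N$, and let $T_b$ be the number of epochs in group $b$. Put $\xi_b=-\Lambda$ if this group is $(w_1,\dots,w_N)$, and $\xi_b=3hT_b$ otherwise. The $\xi_b$ are i.i.d. with mean at most $-1$. By the strong law of large numbers,

$$S_b=\xi_1+\dots+\xi_{b-1}+3hT_b$$

satisfies $\limsup_bS_b/b\le-1$ almost surely. Choose $S\ge0$ with $\mathbb P(\sup_bS_b\le S)\ge1-\epsilon$, and let $\|x_1-x^*\|\le\rho e^{-S}$.

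On this event, apply Lemma 3.1 against the constant run at $x^*$ and use induction on $b$. Group $b$ starts within distance $e^{\xi_1+\dots+\xi_{b-1}}\|x_1-x^*\|$ of $x^*$, and all its iterates lie within distance $e^{S_b}\|x_1-x^*\|\le\rho$. These distances tend to zero. □

These two lemmas give the first main result.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge n_0$, $d\ge2$, $p\in(0,1)$, $0<h\le1$ and $C/h^2\le M\le\infty$. Use random reshuffling or, if $d=2$, any fixed order. Then there are analytic components satisfying Assumption 3.1 with the following properties.*

*(a) The origin is the unique global maximizer of $f$. It is attracting, and $\lambda_{\min}(\nabla^2f(0))\le-c\min\{L,d\eta L^2\}$.*

*(b) Every problem satisfying Assumption 3.1 whose components are sufficiently $C^2$-close to these on the unit ball has an attracting strict local maximizer. This remains true for all step sizes sufficiently close to $\eta$.*

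*(c) Given $\epsilon>0$ and any distribution of $x_1$, the components can be chosen so that $\mathbb P(x_k\to0)\ge1-\epsilon$.*

*Proof.* Apply Lemma 3.2 with $m=\max\{n_0,\lceil(8C_0/h)^2\rceil\}$. Then $\|A_i\|\le L/8$, and $m\le C/h^2$ for an absolute $C$. For a fixed order, label the components so that this order is $\sigma_o$. For $R>0$, put

$$f_i(x)=\tfrac12x^\top A_ix\;e^{-\|x\|^2/R^2}.$$

These functions are bounded and analytic. With $s=\|x\|^2/R^2$, differentiation gives

$$\|\nabla^2f_i(x)\|\le\|A_i\|e^{-s}(1+5s+2s^2)\le4\|A_i\|\le L/2.$$

Since $A\prec0$, we have $f(x)<0=f(0)$ for $x\ne0$. The curvature bound follows from (2) and $m\le C/h^2$.

Because $0<p<1$ and $m\le M$, the words used in Lemma 3.2 have positive probability. By Remark 2.1, a finite sequence of them has $D\Psi(0)=0$. Lemma 3.3 now proves (a).

A nondegenerate local maximizer persists under small $C^2$ perturbations. The derivative $D\Psi$ at that point is a continuous function of $\eta$ and of the component Hessians there. Hence the strict inequality (7) persists, which proves (b).

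The run with parameter $R$ from $x_1$ is $R$ times the run with parameter $1$ from $x_1/R$. Since $x_1/R\to0$ in probability as $R\to\infty$, part (c) follows from (a). □

The step-size condition of [1, Theorem 3.1] holds for $p\in(1/2,1)$ and all small $\eta$, so these examples lie within its scope. The construction also applies to sampling with replacement.

**Corollary 3.1.** *Consider SVRG with uniform sampling with replacement, inner loops of $n$ steps of size $\gamma$, and the last inner iterate as the next snapshot. Let $d\ge2$, let $n\ge n_0^2$ be a multiple of $n_0$, and let $\gamma nL\ge8C_0\sqrt{n_0}$. Then some problem satisfying Assumption 3.1 has an attracting global maximizer. For large such $n$, this covers the scaling $\gamma=\Theta(1/(Ln^{2/3}))$ of [3].*

*Proof.* Apply Lemma 3.2 with $n'=n/n_0$ components, $m=n_0$ and $\eta=\gamma n'$. Then $\|A_i\|\le L/8$. Take $n_0$ copies of each component and multiply by the Gaussian factor used above. Each of the two cycles in Lemma 3.2 is now a string of $n$ indices, and has positive probability. The proofs of Lemmas 3.1 and 3.3 do not require the indices to form a permutation, so they apply with $h=\gamma nL$. □

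**Remark 3.1.** The condition $d\ge2$ in Theorem 3.1 is needed. If $d=1$, $h<1$ and $A<0$, the step $y\mapsto(1-\frac\eta nA_i)y-\frac\eta nA\tau$ keeps $y$ of the same sign as $\tau$. Every linearized cycle then expands. In particular, the scalar SGD examples of [11] do not carry over.

We now turn to the converse. The following lemma passes from local instability to global avoidance. The covering argument is standard [7], and the idea of discarding exceptional step sizes also appears in [15].

**Lemma 3.4.** *Suppose that Assumption 3.1 holds and that the $f_i$ are analytic. There is a countable set $\mathcal E$ such that, if $\eta\notin\mathcal E$ and $x_1$ has a density, then almost surely $(x_k)$ does not converge to an unstable stationary point.*

*Proof.* For each finite composition $\Psi$ of cycle maps, $\det D\Psi(x)$ is analytic in $(x,\eta)$ and equals $1$ at $\eta=0$. Let $\mathcal E$ be the countable set of $\eta$ for which $\det D\Psi(0)=0$ for some $\Psi$. For $\eta\notin\mathcal E$, each $D\Psi$ is invertible almost everywhere. By the inverse function theorem, preimages of null sets under $\Psi$ are then null.

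Cover the unstable points by the interiors of countably many of their balls $V_l$ from Definition 2.1, and fix a schedule. If $x_k$ converges to an unstable point, then so does $\tau_k$, and by Lemma 3.1 so do the inner iterates. From some refresh onward, the run therefore stays in some $V_l$. The snapshot at that refresh lies in a null set determined by $V_l$ and the remaining schedule. Thus $x_1$ lies in a countable union of null sets, and Fubini's theorem completes the proof. □

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $h\le1/4$. For every $M\le\infty$, each stationary point $x^*$ with $\lambda_{\min}(\nabla^2f(x^*))\le-20d\eta L^2$ is unstable.*

*Proof.* Put $A_i=\nabla^2f_i(x^*)$ and $A=\nabla^2f(x^*)$. Choose a closed ball $V$ around $x^*$ on which $\|\nabla^2f_i-A_i\|\le\eta L^2/2$ for all $i$. Consider two runs with the same schedule that stay in $V$. By (1),

$$u_{k+1}=u_k-\frac\eta n\sum_{i\in[n]}H_k^iu_k^i,$$

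where $H_k^i$ is the average of $\nabla^2f_{\pi_k^i}$ over a segment in $V$. Lemma 3.1 gives

$$\|u_{k+1}-(I-\eta A)u_k\|\le\Big(\frac{h^2}2+h(e^{3h}-1)\Big)r_k\le5h^2r_k.\tag{8}$$

The eigenvalues of $-A$ cut $[0,-\lambda_{\min}(A)]$ into at most $d$ intervals. One of them, $(s,t)$, has length at least $20\eta L^2$. Let $E_+\ne\{0\}$ be spanned by the eigenvectors of $-A$ with eigenvalue at least $t$. Write $u=u^++u^-$ with $u^+\in E_+$ and $u^-\perp E_+$. Suppose that

$$\|u_k^-\|\le\|u_k^+\|,\qquad\|v_k\|\le2\|u_k^+\|.\tag{9}$$

Then $r_k\le2\|u_k^+\|$, and (8) yields

$$\|u_{k+1}^+\|\ge(1+\eta t-10h^2)\|u_k^+\|\ge(1+\eta s+10h^2)\|u_k^+\|\ge\|u_{k+1}^-\|.$$

Since $v_{k+1}\in\{v_k,u_{k+1}\}$, condition (9) holds again at $k+1$.

If $0\ne u_1=v_1\in E_+$, then $\|u_k^+\|$ therefore grows geometrically, which is impossible within $V$. So the initial points whose runs stay in $V$ meet each translate of $E_+$ at most once. They form a null set by Fubini's theorem. □

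**Corollary 3.2.** *Let $M=\infty$, $p\in(0,1)$, $n\ge n_0$, $d\ge2$ and $h\le1/4$, and use random reshuffling. Let $\lambda^*$ be the supremum of $-\lambda_{\min}(\nabla^2f(x^*))$ over all problems satisfying Assumption 3.1 and all their attracting points $x^*$. Then*

$$c\min\{L,d\eta L^2\}\le\lambda^*\le\min\{L,20d\eta L^2\}.$$

*Proof.* Combine Theorems 3.1 and 3.2 with $\nabla^2f\succeq-LI$. □

The examples of Theorem 3.1 use cycles of about $h^{-2}$ epochs. Cycles that are shorter by a constant factor always descend.

**Lemma 3.5.** *Let the $f_i$ have $L$-Lipschitz gradients. Consider $m\le1/(16h^2)$ epochs with snapshot $x_1$ and arbitrary permutations, and put $\Gamma=\big(\sum_{k=1}^m\|\nabla f(x_k)\|^2\big)^{1/2}$. Then*

$$f(x_{m+1})\le f(x_1)-\frac\eta4\Gamma^2,\qquad\sum_{k=1}^m\|x_{k+1}-x_k\|\le\frac\Gamma{2L}.$$

*Proof.* Note that $h\le1/4$. Let $b_k=\max_i\|x_k^i-x_k\|$. By (1), $x_{k+1}=x_k-\eta(\nabla f(x_k)+\zeta_k)$ with $\|\zeta_k\|\le Lb_k$.

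Each inner direction has norm at most $Lb_k+\|\nabla f(x_k)\|+2L\|x_k-x_1\|$, and $b_k$ is at most $\eta$ times this quantity. Hence

$$\|\zeta_k\|\le\tfrac43h\big(\|\nabla f(x_k)\|+2L\|x_k-x_1\|\big).$$

Put $E=(\sum_k\|\zeta_k\|^2)^{1/2}$. The path length, and hence each $\|x_k-x_1\|$, is at most $\eta\sqrt m(\Gamma+E)$. Therefore

$$E\le\tfrac43h\Gamma+\tfrac83mh^2(\Gamma+E)\le\tfrac13\Gamma+\tfrac16(\Gamma+E),$$

so $E\le\frac35\Gamma$. The length bound follows from $\eta\sqrt m\le1/(4L)$.

Smoothness gives $f(x_{k+1})\le f(x_k)-\frac\eta2\|\nabla f(x_k)\|^2+\frac\eta2\|\zeta_k\|^2$, as in [1, Lemma 3.1]. Summing over $k$ proves the descent bound. □

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $M\le1/(16h^2)$.*

*(a) For every schedule and every $K$,*
$$\frac1K\sum_{k=1}^K\|\nabla f(x_k)\|^2\le\frac{4(f(x_1)-\inf f)}{\eta K}.$$

*(b) Every strict saddle is unstable.*

*(c) Suppose in addition that the $f_i$ are analytic, $f$ has bounded sublevel sets, $\eta\notin\mathcal E$, and $x_1$ has a density. Then almost surely $x_k$ converges to a point with $\nabla f=0$ and $\nabla^2f\succeq0$.*

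*Proof.* (a) Sum Lemma 3.5 over the cycles, including the last incomplete one.

(b) Let $A$ be the Hessian at a strict saddle $x^*$. Put $F(u)=\frac12u^\top Au$ and $J_w=D\Phi_w(x^*)$. By Remark 2.1 and Lemma 3.5, for each word $w$ and each $u$ there is $\Gamma\ge\|Au\|$ with

$$F(J_wu)\le F(u)-\frac\eta4\Gamma^2,\qquad\|J_wu-u\|\le\frac\Gamma{2L}.$$

Let $a$ be the smallest modulus of a negative eigenvalue of $A$, so that $\|Au\|^2\ge-2aF(u)$. For $0<b<a/2$, put $F_b(u)=F(u)+b\|u\|^2$. If $F_b(u)\le0$, then $\Gamma^2\ge2ab\|u\|^2$, and so

$$b\big(\|J_wu\|^2-\|u\|^2\big)\le\Big(\frac1L\sqrt{\frac b{2a}}+\frac b{4L^2}\Big)\Gamma^2\le\frac\eta8\Gamma^2$$

once $b$ is fixed small enough. With $\kappa=\eta ab/8$, it follows that $F_b(J_wu)\le F_b(u)-2\kappa\|u\|^2$ whenever $F_b(u)\le0$.

There are finitely many words, and each $\Phi_w$ is $C^1$. Hence there is a closed ball $V$ around $x^*$ such that, for all $w$ and all $x,x'\in V$ with $F_b(x-x')\le0$,

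$$F_b\big(\Phi_w(x)-\Phi_w(x')\big)\le F_b(x-x')-\kappa\|x-x'\|^2\le\Big(1+\frac{2\kappa}L\Big)F_b(x-x').$$

The last inequality uses $F_b(u)\ge-\frac L2\|u\|^2$.

Let $z$ be an eigenvector of $A$ with negative eigenvalue, so that $F_b(z)<0$. Suppose that two runs staying in $V$ start at points that differ by a nonzero multiple of $z$. Then $F_b$ of their snapshot difference tends to $-\infty$, which is impossible. So the initial points whose runs stay in $V$ meet each line parallel to $z$ at most once, and form a null set.

(c) By Lemma 3.5, the successive snapshots $z_t$ are bounded and satisfy

$$f(z_t)-f(z_{t+1})\ge\frac h2\|\nabla f(z_t)\|\,\|z_{t+1}-z_t\|.$$

Moreover, $f(z_{t+1})=f(z_t)$ forces $z_{t+1}=z_t$. For analytic $f$, every bounded sequence with these two properties converges [16, Theorem 3.2]. By (a), the quantity $\Gamma$ of the $t$-th cycle tends to zero. So the limit is stationary, and by the length bound in Lemma 3.5 the whole sequence $(x_k)$ converges to it. Part (b) and Lemma 3.4 exclude strict saddles. □

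**Remark 3.2.** The choice $p=1$ is the case $M=1$. Thus, for $h\le1/4$, no strict saddle is attracting when $p=1$, whereas Corollary 3.2 applies to every $p\in(0,1)$. Theorems 3.1 and 3.3 also place the largest safe cap between $\lfloor1/(16h^2)\rfloor$ and $C/h^2$.

The cap costs little. It intervenes in a given cycle with probability $(1-p)^M$, and the long-run number of full gradients per epoch is $p/(1-(1-p)^M)\le p+1/M$.

## 4 Example

The classification problem tested in [1] has components

$$f_i(x)=\frac1{1+\exp(l_ia_i^\top x)}+\lambda_1\|x\|^2,$$

with features $a_i$, labels $l_i=\pm1$ and $\lambda_1>0$. These functions are analytic and have bounded sublevel sets. They are $L$-smooth with $L=\max_i\|a_i\|^2/(6\sqrt3)+2\lambda_1$.

Theorem 3.3 therefore applies to every data set. Take any $\eta\le1/(4L)$ outside a countable set, and $M=\lfloor(4\eta L)^{-2}\rfloor$. From a Gaussian initial point, the capped algorithm converges almost surely to a second-order stationary point, with no injected noise. This holds for every $p$, and for cyclic, shuffle-once and reshuffled orders.

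No simulations are reported. Under random reshuffling, the cancelling sequence in Theorem 3.1 has probability

$$q=\big(p(1-p)^{m-1}(n!)^{-m}\big)^{4d}$$

when $M=\infty$. The neighborhoods supplied by the proof are therefore extremely small, and the scale $R$ and the waiting times are extremely large. The theorem determines which asymptotic guarantees are possible; it does not predict failures on typical data.

## 5 Conclusion

Refreshing the snapshot by a coin flip changes the possible limits of variance-reduced shuffling. Rare long cycles can make a maximizer attracting at any small step size. Under random reshuffling, the worst-case negative curvature of an attracting point is $\Theta(\min\{L,d\eta L^2\})$. A cap of order $(\eta L)^{-2}$ on the snapshot age removes the effect, and no larger order of cap does. For a single fixed order, the upper bound on the curvature holds in every dimension, but the matching example was given only for $d=2$. The dependence on $d$ in that case remains open.
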